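\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage,parskip,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\bbM}{\mathbb{M}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\lam}{\lambda}
\newcommand{\eps}{\epsilon}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inprod}[2]{\langle#1,#2\rangle}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vm}{\mathbf{m}}
\newcommand{\vr}{\mathbf{r}}
\newcommand{\vs}{\mathbf{s}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
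\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vrho}{\boldsymbol{\rho}}
\newcommand{\vnu}{\boldsymbol{\nu}}
\newcommand{\vxi}{\boldsymbol{\xi}}
\newcommand{\hvm}{\widehat{\vm}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mD}{\mathbf{D}}
\newcommand{\mG}{\mathbf{G}}
\newcommand{\mJ}{\mathbf{J}}
\newcommand{\mK}{\mathbf{K}}
\newcommand{\mW}{\mathbf{W}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\poly}{\mathrm{poly}}
\DeclareMathOperator{\dist}{dist}
\newcommand{\adam}{\textsc{Adam}}
\newcommand{\Meth}{\texttt{CWD}}

\title{Full-Batch Cautious Weight Decay\\ Prunes Half of a Wide Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cautious weight decay (\Meth{}) was proposed as a way to select, among the minimizers of a loss, one whose weight magnitudes are Pareto-optimal. We show that with exact gradients it acts on wide networks as a pruning algorithm. Take a deep fully connected network with a smooth activation, Gaussian initialization, and the squared loss on a fixed nondegenerate dataset. With probability tending to one as the width grows, gradient flow with \Meth{} reaches zero loss in finite time and converges to an interpolating network in which a fraction at least $1/2-o(1)$ of every hidden-to-hidden matrix is exactly zero. The constant $1/2$ is sharp. An approximate version holds for discrete-time \adam{} with a polynomially small step size, provided exponentially small momenta count as zero in the mask.

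We also examine the Pareto claim itself, in continuous time. On analytic losses, bounded trajectories of gradient descent, momentum, and \adam{} with \Meth{} have finite length. For linear least squares their limits are Pareto-optimal. For generic analytic models, interpolating limits lie in the closure of the local Pareto front; with momentum, this is for almost every initial state and a decay rate below the momentum rate. Without genericity, the claim fails for a single sigmoid neuron.
\end{abstract}

\section{Introduction}

\textbf{Cautious weight decay} (\Meth{}), due to Chen et al.~\cite{CLL25}, turns an optimizer update $\vu_t$ into the step
\[
\vx_{t+1}=\vx_t-\eta\big(\vu_t+\lam\,\ind(\vu_t\vx_t\ge\0)\,\vx_t\big),
\]
with all products taken entrywise. A weight is thus decayed only when the optimizer is not moving it away from zero. Chen et al.\ report gains over decoupled weight decay~\cite{LH19} in language modeling and image classification, and they give Lyapunov functions showing that the continuous-time dynamics approach the stationary set of the original loss.

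\textbf{Which stationary point is selected} is then the main theoretical question. An overparameterized model has a continuum of minimizers, and an unbiased method regularizes by choosing among them. Chen et al.\ argue informally that \Meth{} slides along this continuum until it reaches the local Pareto front, where no weight can shrink unless another grows. Their argument does not show that the sliding must continue, or that it has a limit. It also leaves open what the selected network looks like.

We approach these questions through an accounting principle. Whatever decay removes from a weight was either present initially or supplied by the optimizer. If the optimizer supplies a finite total, a weight with a nonzero limit can be decayed only for a finite total time. Eventually, one gradient must therefore switch off the mask on all surviving weights at once. The gradient of a layer has rank at most the number of samples, so the survivors carry the signs of a low-rank matrix. In a wide network, nearly all signs are still the random signs of the initialization, and a low-rank matrix can match only about half of those. The other half must vanish.

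Our contributions, all for exact (full-batch) gradients, are as follows.

$\bullet$ \textbf{Pruning.} For wide, smooth, fully connected networks at Gaussian initialization, with the squared loss on fixed nondegenerate data, gradient flow with \Meth{} interpolates in finite time and sends a fraction at least $1/2-o(1)$ of every hidden-to-hidden matrix to zero, with high probability (Theorem~\ref{thm:prune}). This holds for every $\lam>0$, and even if the gradient step is deleted so that the network is trained by decay alone. Theorem~\ref{thm:discrete} gives an approximate version in polynomially many steps of \adam{}. It needs a small step size and, when momentum is used, an underflow threshold in the mask.

$\bullet$ \textbf{Convergence to a point.} On any analytic loss, bounded continuous-time trajectories of gradient descent, momentum, and \adam{} with \Meth{} have finite length (Theorem~\ref{thm:length}). For \adam{} we assume $\eps>0$ and the analogue of $\beta_1\le\beta_2$.

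$\bullet$ \textbf{The Pareto claim.} It is true for linear least squares. It is also true for bounded interpolating trajectories of generic analytic models, where with momentum we exclude a null set of initial states and take $\lam$ below the momentum rate (Theorem~\ref{thm:pareto}). It is false, on open sets of initial weights, for a sigmoid neuron (Theorem~\ref{thm:counter}).

\section{Background and Motivation}

\subsection{Continuous-time dynamics}

Let $f:\R^d\to\R$, $\lam>0$, and $\vg_t:=\nabla f(\vx_t)$. We study three of the flows in~\cite[Table~1]{CLL25}. Each has the form
\begin{equation}\label{eq:flow}
\dot\vx_t=-\vu_t-\lam\vs_t\vx_t,\qquad \vu_t=\mD_t\vm_t,
\end{equation}
where $\vs_t$ represents the mask $\ind(\vm_t\vx_t\ge\0)$.

\paragraph{Gradient descent (GD).} Here $\vm_t=\vg_t$ and $\mD_t=\mathbf I$.

\paragraph{Momentum (GDM).} Here $\dot\vm_t=\alpha(\vg_t-\vm_t)$ with $\alpha>0$, and $\mD_t=\mathbf I$.

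\paragraph{\adam{}.} The momentum is as in GDM, $\dot\vv_t=\gamma(\vg_t^2-\vv_t)$ with $\vv_0\ge\0$, and $\mD_t$ is diagonal with entries $\alpha_t/(\sqrt{\gamma_t\vv_t}+\eps)$. We always assume $\eps>0$ and $0<\gamma\le\alpha$, which corresponds to $\beta_1\le\beta_2$. The bias corrections are $\alpha_t=(1-e^{-\alpha(t+t_0)})^{-1}$ and $\gamma_t=(1-e^{-\gamma(t+t_0)})^{-1}$. The fixed offset $t_0>0$ starts our clock after their singularity.

The mask is discontinuous, so we must say what a solution is. For GD the state is $\vx$. For the other methods it also includes the moments, and $\vm$ ranges over the linear span $V$ of $\vm_0$ and all gradients of $f$. This space contains every $\vm_t$.

\begin{definition}[Solutions]\label{def:sol}
A \emph{solution} is a locally absolutely continuous trajectory on $[0,\infty)$, together with a measurable selector $\vs_t$, such that for almost every $t$ the equations above hold and $\vs_t$ is a convex combination of masks, each of which occurs at states arbitrarily close to the current state.
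\end{definition}

These are the Krasovskii solutions on this state space, and they include the Filippov solutions~\cite{Fil88,Haj79}. They need not be unique, and our results cover all of them. Since $s_i=1$ when $m_ix_i>0$ and $s_i=0$ when $m_ix_i<0$, we have, almost everywhere,
\begin{equation}\label{eq:budget}
|\dot x_i|=|u_i|+\lam s_i|x_i|,\qquad \frac{\dd}{\dd t}|x_i|\le|u_i|-\lam s_i|x_i|.
\end{equation}

\subsection{The Pareto claim}

Let $\bbM:=\{\vx\mid\nabla f(\vx)=\0\}$. The \emph{local Pareto front} $\bbP$ consists of those $\vx\in\bbM$ that have a neighborhood containing no other $\vz\in\bbM$ with $|\vz|\le|\vx|$. The claim in~\cite[Section~3.2]{CLL25} is that the dynamics converge to $\bbP$, which we read as $\dist(\vx_t,\bbP)\to0$.

The argument given there lets $\vs_t$ range over $[0,1]^d$ on $\bbM$, subject only to tangency. This admits $\vs_t=\0$ at every stationary point, so it cannot exclude stopping early. Definition~\ref{def:sol} keeps the information that is needed: only certain masks can occur.

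\section{What Cautious Weight Decay Selects}

\subsection{Convergence to a point}

\begin{theorem}\label{thm:length}
Let $f$ be real analytic. Every solution of GD, GDM, or \adam{} with \Meth{} for which $\vx_t$ is bounded satisfies
\[
\int_0^\infty\big(\norm{\dot\vx_t}+\norm{\vg_t}\big)\,\dd t<\infty .
\]
In particular, $\vx_t$ converges to a point of $\bbM$. If $f(\vx)=\frac12\norm{\mA\vx-\vy}^2$, boundedness is automatic.
\end{theorem}

The usual \L{}ojasiewicz argument bounds length by dissipated energy. That fails here, because sliding along $\bbM$ dissipates nothing. In Appendix~\ref{app:length} we show that on each unit time interval, either $\norm{\vx}_1$ falls in proportion to the distance traveled or the usual argument applies.

Finite length yields the certificate on which the remaining results are built.

\begin{lemma}[Sign certificate]\label{lem:cert}
Suppose a solution has finite length, and let $S$ be the support of its limit $\vx^\star$. Then there are states, with position $\vx'$ arbitrarily close to $\vx^\star$, whose momentum $\vm'$ satisfies $m'_ix^\star_i<0$ for all $i\in S$. For GD, $\vm'=\nabla f(\vx')$. Otherwise, $\vm'\in V$.
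\end{lemma}

\begin{proof}
By~\eqref{eq:budget}, $\int s_i|x_i|\,\dd t<\infty$, so $\int s_i\,\dd t<\infty$ for $i\in S$. Hence $\sum_{i\in S}s_i<1$ at arbitrarily large times at which Definition~\ref{def:sol} applies. At such a time, one of the masks in the convex combination vanishes on $S$. At a sufficiently near state with this mask, $m'_ix'_i<0$ on $S$, and $x'_i$ has the sign of $x_i^\star$ there.
\end{proof}

\subsection{The Pareto front}

From now on
\[
f(\vx)=\tfrac12\norm{\vr(\vx)}^2,\qquad \vr(\vx)=F(\vx)-\vy,
\]
where the model $F:\R^d\to\R^n$ has Jacobian $\mJ$. An interpolator $\vx$, that is, a point with $F(\vx)=\vy$, is \emph{regular} if the columns of $\mJ(\vx)$ indexed by the support of $\vx$ span $\R^n$. It is \emph{Pareto-stationary} if $\vx\odot\mJ(\vx)^\top\vrho\ge\0$ for some $\vrho\ne\0$. At a regular interpolator this product cannot vanish identically, and the condition is the first-order condition for membership in $\bbP$.

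\begin{theorem}\label{thm:pareto}
Let $F$ be real analytic.
\begin{enumerate}
\item[(a)] Let $F(\vx)=\mA\vx$, with $\vm_0$ in the row space of $\mA$ (for example, $\vm_0=\0$ for GDM and \adam{}). Every solution of the three flows converges to a minimizer $\vx^\star$, and no other minimizer $\vz$ satisfies $|\vz|\le|\vx^\star|$.
\item[(b)] If a solution of GD converges to a regular interpolator, the limit is Pareto-stationary. When $\lam<\alpha$, the same holds for all solutions of GDM and \adam{} whose initial state lies outside a Lebesgue-null subset of $\R^{2d}$ or $\R^{2d}\times[0,\infty)^d$, respectively.
\item[(c)] Replace $F(\vx)$ by $F(\vx)+\mA\vx$. For almost every $(\mA,\vy)$, every interpolator is regular and every Pareto-stationary interpolator lies in the closure of $\bbP$. Hence every bounded solution with $f(\vx_t)\to0$ satisfies $\dist(\vx_t,\bbP)\to0$, under the restrictions in (b) for GDM and \adam{}.
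\end{enumerate}
\end{theorem}

Momentum is the delicate case in (b). On a curved manifold, an old momentum need not be normal to the manifold, and it could hold the mask off at a point that is not Pareto-stationary. We show in Appendix~\ref{app:pareto} that this requires phase volume to contract faster than the flow allows.

Part (c) needs the perturbation of the model. Generic labels alone are not enough.

\begin{theorem}\label{thm:counter}
Let $\sigma$ be the logistic function and let $\lam>0$.
\begin{enumerate}
\item[(a)] For $F(a,w)=a\sigma(w)$ and $y=0$, every solution of the three flows with $a_0\neq0$ and $w_0<0$ (and $\vm_0=\0$ for GDM and \adam{}) stays at distance at least $|w_0|$ from $\bbP$.
\item[(b)] For $F(b,a,w)=b+a\sigma(w)$ and any $y>0$, there is a nonempty open set of initial points from which every solution of GD has $\liminf_t\dist(\vx_t,\bbP)>0$.
\end{enumerate}
\end{theorem}

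\subsection{Pruning in wide networks}

Fix inputs $\vz_1,\dots,\vz_n\in\R^p$, labels $\vy$, and a number $L\ge2$ of hidden layers. The network of width $N$ is
\[
\vxi^1_k=\frac{\mW^1\vz_k}{\sqrt p},\qquad
\vh^\ell_k=\sigma(\vxi^\ell_k),\qquad
\vxi^{\ell+1}_k=\frac{\mW^{\ell+1}\vh^\ell_k}{\sqrt N},\qquad
F_k(\vx)=\frac{\inprod{\va}{\vh^L_k}}{\sqrt N}.
\]
All of $\vx=(\mW^1,\dots,\mW^L,\va)$ is trained, starting from independent standard Gaussian entries. We call the $N\times N$ matrices $\mW^2,\dots,\mW^L$ the \emph{hidden matrices}. They hold all but a fraction $O(1/N)$ of the parameters. Define $n\times n$ kernels by $[\mK_0]_{kk'}=\inprod{\vz_k}{\vz_{k'}}/p$ and $\mK_\ell=\E[\sigma(\vxi)\sigma(\vxi)^\top]$, where $\vxi\sim\mathcal N(\0,\mK_{\ell-1})$.

\begin{assumption}\label{as:net}
The activation $\sigma$ is nonconstant and $C^2$, with $\sigma'$ and $\sigma''$ bounded, and $\mK_{L-1}$ is positive definite.
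\end{assumption}

The kernel condition is standard. It holds for analytic nonpolynomial activations and unit inputs of which no two are parallel~\cite{DLL19}. Thus tanh, softplus, GELU, and SiLU are all allowed.

\begin{theorem}[\Meth{} prunes half of the weights]\label{thm:prune}
Under Assumption~\ref{as:net} there is a constant $C$, depending only on the data, $L$, and $\sigma$, such that with probability tending to one as $N\to\infty$, the following hold for every $\lam>0$ and every solution of GD with \Meth{}.
\begin{enumerate}
\item[(a)] The loss reaches zero at a time $\tau\le C\log N/(\lam N)$, and $\norm{\vx_\tau-\vx_0}\le C\log N$.
\item[(b)] After time $\tau$, no weight changes sign or grows in magnitude, and $\vx_t$ converges to an interpolator $\vx^\star$.
\item[(c)] Every hidden matrix of $\vx^\star$ has at least $\big(\frac12-C\sqrt{(\log N)/N}\big)N^2$ entries equal to zero.
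\end{enumerate}
The same holds if the term $-\vu_t$ is deleted from~\eqref{eq:flow}, so that the gradient is used only to compute the mask. The constant $\frac12$ cannot be improved: for $L=2$, $\sigma(\xi)=\xi$, and the single sample $(z,y)=(1,1)$, the fraction of zeros tends to $\frac12$ in probability.
\end{theorem}

The proof is in Appendix~\ref{app:prune}. Only the short phase (a) stays near the initialization. The sliding phase then removes half of the weights, and we never need to control the tangent kernel during it.

\begin{remark}
The proof also shows that gradient flow without decay can zero at most a fraction $2/\sqrt N$ of a hidden matrix. With \Meth{}, the gradient term reduces the loss by $\int_0^\tau\norm{\vg_t}^2\dd t=O(\log^3N/(\lam N))$ in total. For fixed $\lam$ and large width, the decay term therefore does almost all of the fitting as well as the pruning.
\end{remark}

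\subsection{Discrete-time analysis}

Pruning also occurs in the iterative algorithms. For $t=0,1,\dots$, starting from $\vm_{-1}=\vv_{-1}=\0$, let
\[
\vm_t=\beta_1\vm_{t-1}+(1-\beta_1)\vg_t,\qquad \vv_t=\beta_2\vv_{t-1}+(1-\beta_2)\vg_t^2,
\]
with bias-corrected versions $\hvm_t=\vm_t/(1-\beta_1^{t+1})$ and $\widehat\vv_t=\vv_t/(1-\beta_2^{t+1})$. Take $\vu_t=\vm_t$ for GDM and $\vu_t=\hvm_t/(\sqrt{\widehat\vv_t}+\eps)$ for \adam{}. The iteration is
\begin{equation}\label{eq:disc}
\vx_{t+1}=\vx_t-\eta(\vu_t+\lam\vs_t\vx_t),\qquad \vs_t=\ind\big(\vm_t\vx_t\ge\0\ \text{ or }\ |\vm_t|\le\omega\big).
\end{equation}
For $\omega=0$ this is exactly \Meth{}. A threshold $\omega>0$ models underflow, since the mask then treats a tiny momentum as zero.

\begin{theorem}\label{thm:discrete}
Under Assumption~\ref{as:net}, fix $\lam>0$, $0\le\beta_1\le\beta_2<1$, $\delta\in(0,\frac12)$, and $q\ge1$. Let $\omega=e^{-\sqrt N}$; if $\beta_1=0$, then $\omega=0$ is also allowed. There is a constant $B$ such that with probability tending to one as $N\to\infty$, for all $0<\eta\le N^{-B}$ and $\eps\ge N^{-q}$, the iterate of~\eqref{eq:disc} at step
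\[
T=\left\lceil\frac{(q+2)\log N}{\delta\eta\lam}\right\rceil
\]
satisfies $f(\vx_T)\le N^{-q}$, and each of its hidden matrices has at least $(\frac12-\delta)N^2$ entries of magnitude at most $N^{-q}$.
\end{theorem}

The proof is in Appendix~\ref{app:discrete}. It also gives $\norm{\vx_T}_\infty\le N$, so deleting the small entries changes the training outputs by at most $N^{C-q}$, with $C$ independent of $q$. For large $q$ they can be pruned without retraining.

\section{Related Work}

\textbf{Weight decay and its limit points.} \Meth{}, its Lyapunov functions, and the sliding and Pareto picture are all from~\cite{CLL25}. We know of no earlier proof of point convergence or of a selection principle for it. For standard decay, convergent \textsc{AdamW} iterates reach KKT points of an $\ell_\infty$-constrained problem~\cite{XL24}. Wang and Ning~\cite{WN26} study continuous-time \textsc{AdamW} with a positive second-moment field and small decay. They prove point convergence for isolated critical points of Hessian nullity at most one, and give a counterexample at nullity two. Apte~\cite{Apt26} removes the bias of decay by scaling it with the learning rate. The low rank of layer gradients is known to make standard decay favor low-rank weights~\cite{GSGP22}. Under \Meth{}, the same fact constrains the signs of the weights.

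\textbf{Pruning and sign constraints.} Random networks contain accurate subnetworks~\cite{ZLLY19,MYSS20}, and initial signs tend to persist in training~\cite{SI26}. Training by multiplicative updates appears in~\cite{BZM20}, and training by synaptic depression alone in~\cite{CB99}. The closest precedent for the constant $\frac12$ is the statistical physics of sign-constrained perceptrons, where at least half of the synapses are silent at capacity~\cite{BHI04}; see also~\cite{ZSLS22}. Theorem~\ref{thm:prune} concerns deep networks far below capacity, with no imposed sign constraint.

\textbf{Techniques.} Our finite-length proof extends the \L{}ojasiewicz method~\cite{Loj65}, which was applied to continuous-time \adam{} in~\cite{BB21}. The transversality approach to Pareto sets is Smale's~\cite{Sma73}, and the argument that almost every trajectory avoids a thin set follows Aizenman~\cite{Aiz78}. The estimates near initialization are of neural tangent kernel type~\cite{JGH18,DLL19}. Counting low-rank sign patterns with Warren's theorem~\cite{War68} is due to Alon, Frankl, and R\"odl~\cite{AFR85}, and was combined with concentration in~\cite{SAJ04}.

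\section{Conclusion}

With exact gradients, the weights that survive \Meth{} must share a single sign certificate. This gives Pareto optimality for linear models and, under the conditions of Theorem~\ref{thm:pareto}, convergence to the front for generic ones. In wide smooth networks it forces about half of the weights to zero.

Our results do not cover minibatch noise, ReLU, \textsc{Lion}, or \textsc{Muon}. The pruning theorems take the width large relative to the dataset, so they do not describe language model pre-training, and they make no claim about test error. We do not know whether the threshold $\omega$ can be removed when $\beta_1>0$, or whether Theorem~\ref{thm:pareto}(b) holds for almost every $\vx_0$ when the moments start at zero.

\appendix

\section{Notation and Standard Facts}

Products, absolute values, inequalities, and the positive part $(\cdot)^+$ act entrywise on vectors. We write $\odot$ for the entrywise product where confusion is possible. The norm $\norm{\cdot}$ is Euclidean, or Frobenius for matrices, and $\norm{\cdot}_1$ is the sum of the absolute entries. We drop time subscripts when they are clear, and differential relations hold almost everywhere. The symbol $\lesssim$ hides a constant. In Appendices~\ref{app:length} and~\ref{app:pareto}, constants may depend on the solution but not on time. In Appendix~\ref{app:prune}, they depend only on the data, $L$, and $\sigma$.

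\begin{fact}[\L{}ojasiewicz inequality \cite{Loj65}]\label{fact:loj}
Let $f$ be real analytic, $U$ compact, and $c\in\R$. There is $\theta\in[\frac12,1)$ such that $|f(\vx)-c|^\theta\lesssim\norm{\nabla f(\vx)}$ for all $\vx\in U$ with $|f(\vx)-c|$ small enough.
\end{fact}

\begin{fact}[Warren \cite{War68}]\label{fact:warren}
If $M\ge\ell$, then $M$ real polynomials of degree at most $D$ in $\ell$ variables realize at most $(4eDM/\ell)^\ell$ sign vectors in $\{-1,1\}^M$.
\end{fact}

\section{Finite Length}\label{app:length}

For GD,
\begin{equation}\label{eq:gd}
\frac{\dd}{\dd t}f(\vx)=-\norm{\vg}^2-\lam\norm{(\vg\vx)^+}_1,
\end{equation}
and we set $\alpha=1$, $\calH=f$, and $\calR=0$. For GDM and \adam{}, set
\[
\calE:=\alpha f+\lam\norm{(\vm\vx)^+}_1,\qquad
\calH:=\calE+\tfrac12\inprod{\vm}{\mD\vm},\qquad
\calR:=\calH-\alpha f\ge0 .
\]
The function $\calH$ is the Lyapunov function of~\cite{CLL25}. We first check its decrease along nonsmooth solutions.

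\begin{lemma}\label{lem:energy}
For GDM and \adam{},
\begin{equation}\label{eq:E}
\dot\calE=-\alpha\inprod{\vg}{\vu}-\alpha\lam\inprod{\vm}{\vs\vx}+\lam\inprod{\vs\vm}{\dot\vx},
\end{equation}
and $\dot\calH\le-\alpha\calR$ for $t\ge1/\alpha$.
\end{lemma}

\begin{proof}
An absolutely continuous function has zero derivative almost everywhere on its zero set. Therefore $\frac{\dd}{\dd t}(m_ix_i)^+=s_i(\dot m_ix_i+m_i\dot x_i)$. On substituting the dynamics, the terms $\pm\alpha\lam\inprod{\vg}{\vs\vx}$ cancel, which gives~\eqref{eq:E}.

For \adam{}, we have $\dot v_i\ge-\gamma v_i$ and $\dot\gamma_t\ge-\gamma_t/t$. As $\gamma\le\alpha$, it follows that $e^{\alpha t}\sqrt{\gamma_tv_i}$ is nondecreasing for $t\ge1/\alpha$. Since $\alpha_t$ decreases, $\dot\mD\preceq\alpha\mD$. This is trivial for GDM. Finally, $\inprod{\vm}{\vs\vx}=\norm{(\vm\vx)^+}_1$ and $\inprod{\vs\vm}{\dot\vx}\le0$, so
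\[
\dot\calH=\dot\calE+\alpha\inprod{\vu}{\vg-\vm}+\tfrac12\inprod{\vm}{\dot\mD\vm}
\le-\alpha\lam\norm{(\vm\vx)^+}_1-\tfrac\alpha2\inprod{\vm}{\mD\vm}=-\alpha\calR.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:length}]
\emph{Step 1: preliminary bounds.} We claim that the entries of $\mD_t$ lie between positive constants, that $\norm{\dot\vg}\lesssim\norm{\dot\vx}$, and that for some $f_\infty$, some $\theta\in[\frac12,1)$, and all large $t$,
\begin{equation}\label{eq:loj}
h(t):=\calH(t)-\alpha f_\infty\ge0,\qquad |f(\vx_t)-f_\infty|^\theta\lesssim\norm{\vg_t}.
\end{equation}
If $\vx_t$ is bounded, so are $\vg,\vm,\vv$ and the Hessian, which gives the first two claims. The function $\calH$ eventually decreases to a limit, which we call $\alpha f_\infty$. With momentum, $\vm$ is Lipschitz in time and square integrable by Lemma~\ref{lem:energy}, so $\vm\to\0$ and $\calR\to0$. Thus $f(\vx_t)\to f_\infty$ for all three flows, and Fact~\ref{fact:loj} applies.

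For least squares, take $f_\infty=\min f$ and $\theta=\frac12$, without assuming boundedness. Here $\norm{\vg}^2$ is comparable to $f-f_\infty$, which is bounded because $\calH$ eventually decreases. So $\vv$ is bounded, and the claims follow.

\emph{Step 2: one time interval.} For a large integer $k$, put
\[
\Delta_k:=h(k)-h(k+1),\quad \ell_k:=\int_k^{k+1}\norm{\dot\vx}_1\,\dd t,\quad \mu_k:=\int_k^{k+1}\norm{\vm}\,\dd t,\quad b_k:=\norm{\vx_k}_1 .
\]
By~\eqref{eq:gd} or Lemma~\ref{lem:energy}, $\int_k^{k+1}(\norm{\vm}^2+\calR)\,\dd t\lesssim\Delta_k$, so $\mu_k\lesssim\sqrt{\Delta_k}$. Adding the two relations in~\eqref{eq:budget} and integrating gives, for some $C_1>0$,
\begin{equation}\label{eq:ell}
\ell_k\le b_k-b_{k+1}+C_1\sqrt{\Delta_k}.
\end{equation}
We also have
\begin{equation}\label{eq:gsup}
\sup_{[k,k+1]}\norm{\vg}\lesssim\mu_k+\ell_k .
\end{equation}
Indeed, $\vg$ varies by $O(\ell_k)$ on the interval, and its average against the density $\varphi(t)=6(t-k)(k+1-t)$ is $O(\mu_k)$. The latter is clear for GD. Otherwise $\vg=\vm+\dot\vm/\alpha$, and integration by parts gives $\int\varphi\vg=\int(\varphi-\dot\varphi/\alpha)\vm$.

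\emph{Step 3: two cases.} If $\ell_k\ge2C_1\sqrt{\Delta_k}$, then~\eqref{eq:ell} gives $\ell_k\le2(b_k-b_{k+1})$.

Otherwise $\Delta_k>0$, and~\eqref{eq:gsup} gives $\norm{\vg}\lesssim\sqrt{\Delta_k}$ on the interval. By~\eqref{eq:loj} and the boundedness of $\Delta_k$,
\[
h(k)\le\Delta_k+\int_k^{k+1}\big(\alpha(f-f_\infty)+\calR\big)\,\dd t\lesssim\Delta_k^{1/(2\theta)}.
\]
Concavity then yields $h(k)^{1-\theta}-h(k+1)^{1-\theta}\ge(1-\theta)\Delta_k/h(k)^\theta\gtrsim\sqrt{\Delta_k}$. Multiplying~\eqref{eq:ell} by two, we see that in both cases
\[
\ell_k\le2(b_k-b_{k+1})+C_2\big(h(k)^{1-\theta}-h(k+1)^{1-\theta}\big).
\]
The right side telescopes, so $\sum_k\ell_k<\infty$. By~\eqref{eq:budget}, $\mu_k\lesssim\ell_k$, and~\eqref{eq:gsup} shows that $\norm{\vg}$ is integrable.
\end{proof}

\section{The Pareto Front}\label{app:pareto}

If $\nu_ix_i>0$ on the support $S$ of $\vx$, then
\begin{equation}\label{eq:strict}
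\inprod{\vnu}{\vx-\vz}=\sum_{i\in S}|\nu_i|\,|x_i-z_i|\gtrsim\norm{\vx-\vz}\qquad\text{whenever }|\vz|\le|\vx|.
\end{equation}

\subsection{Linear models and gradient descent}

\begin{proof}[Proof of Theorem~\ref{thm:pareto}(a)]
By Theorem~\ref{thm:length}, the solution has finite length and its limit $\vx^\star$ is a minimizer. Lemma~\ref{lem:cert} gives $\vnu=-\vm'$ in the row space of $\mA$ with $\nu_ix_i^\star>0$ on the support of $\vx^\star$. Every minimizer $\vz$ has $\mA\vz=\mA\vx^\star$, so $\inprod{\vnu}{\vx^\star-\vz}=0$. Now apply~\eqref{eq:strict}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pareto}(b) for GD]
The support $S$ of a regular interpolator is nonempty. Theorem~\ref{thm:length} and Lemma~\ref{lem:cert} give points $\vx'\to\vx^\star$ with $x_i^\star[\mJ(\vx')^\top\vr(\vx')]_i<0$ on $S$. In particular, $\vr(\vx')\ne\0$. Take $\vrho$ to be a limit point of $-\vr(\vx')/\norm{\vr(\vx')}$.
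\end{proof}

\subsection{Momentum}

\begin{lemma}\label{lem:stale}
If a solution of GDM or \adam{} converges to a regular interpolator $\vx^\star$ that is not Pareto-stationary, then $\norm{\vm_t}+f(\vx_t)\lesssim e^{-\alpha t}$.
\end{lemma}

\begin{proof}
Let $\Pi(\vx)$ be the orthogonal projector onto $\ker\mJ(\vx)$, which is smooth near $\vx^\star$. A nonzero $\vm$ with $\Pi(\vx^\star)\vm=\0$ and $\vm\vx^\star\le\0$ would have the form $-\mJ(\vx^\star)^\top\vrho$ and would make $\vx^\star$ Pareto-stationary. So, by compactness of the unit sphere,
\[
\norm{\vm}\lesssim\norm{\Pi(\vx)\vm}+\norm{(\vm\vx)^+}_1
\]
for all $\vm$ and all $\vx$ near $\vx^\star$. Put $P(t):=\norm{\Pi(\vx_t)\vm_t}$. Then $\norm{\vm}\lesssim P+\calE$ for large $t$.

Since $\Pi\vg=\0$, we have $\dot P\le-\alpha P+O(\norm{\dot\vx}\norm{\vm})$. By~\eqref{eq:E} and~\eqref{eq:budget}, $|\dot\calE|\lesssim(\norm{\vg}+\norm{\dot\vx})\norm{\vm}$. Theorem~\ref{thm:length} thus provides an integrable function $\psi\ge0$ with
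\[
\dot P\le-\alpha P+\psi\,(P+\calE),\qquad |\dot\calE|\le \psi\,(P+\calE).
\]
Also $\calE\to0$, because $f\to0$ and $\vm\to\0$. Take $t$ so large that $\int_t^\infty \psi\le\frac14$, and let $Z:=\sup_{[t,\infty)}(P+\calE)<\infty$. Integrate the first inequality forward from $t$ and the second backward from infinity. On $[t,\infty)$ this gives $P\le P(t)+Z/4$ and $\calE\le Z/4$, so $Z\le2P(t)$. Hence $P+\calE\le2P$ and $\dot P\le(-\alpha+2\psi)P$ at all large times. Gronwall's inequality finishes the proof.
\end{proof}

In the rest of this subsection we treat \adam{}, discarding the null set where some entry of $\vv_0$ is zero. For GDM, delete $\vv$ and $\gamma$. Write $\Lambda_i(t):=\lam\int_0^ts_i\in[0,\lam t]$.

\begin{lemma}\label{lem:volume}
Outside a null set of initial states, solutions are unique, and the time-$t$ map is injective and locally bi-Lipschitz, with Jacobian determinant
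\begin{equation}\label{eq:jac}
\exp\Big(-d(\alpha+\gamma)t-\sum_i\Lambda_i(t)\Big)\qquad\text{almost everywhere.}
\end{equation}
\end{lemma}

\begin{proof}
If $\partial_if\equiv0$, then $m_i(t)=e^{-\alpha t}m_i(0)$, and we discard the null set $m_i(0)=0$. Let $\calB$ be the union of the sets $\{m_i=\partial_if=0\}$ over the other indices $i$, and of the sets $\{m_i=m_j=0\}$ over $i\ne j$.

Until it meets $\calB$, a solution crosses the hyperplanes $m_i=0$ transversally and one at a time. Between crossings the vector field is locally Lipschitz, since $s_ix_i$ equals $\max(x_i,0)$ or $\min(x_i,0)$. Its divergence is $-d(\alpha+\gamma)-\lam\sum_is_i$. The normal velocity $\dot m_i$ is continuous at a crossing, so crossings do not change volume. This proves the assertions up to the first visit to $\calB$.

It remains to show that the initial states which reach $\calB$ form a null set. It suffices to consider those which reach it by a fixed time $T$ without leaving a fixed ball. A nonzero analytic function has a null zero set. Within the ball, the $O(\delta)$-neighborhood of $\calB$ therefore has volume $o(\delta)$ as $\delta\to0$. Each of our solutions that starts outside the null set $\calB$ lies in this neighborhood at the last multiple of $\delta$ before its first visit. There are $O(T/\delta)$ such multiples, and~\eqref{eq:jac} is bounded below on $[0,T]$. The initial states thus have outer measure $o(1)$.
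\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pareto}(b) for GDM and \adam{}]
Consider a solution as in Lemma~\ref{lem:stale}. Since $\norm{\vg}^2\lesssim f$ and $\gamma\le\alpha$, we have $\norm{\vv_t}\lesssim(1+t)e^{-\gamma t}$. Next, $\frac{\dd}{\dd t}(e^{\Lambda_i}x_i)=-e^{\Lambda_i}u_i=O(e^{(\lam-\alpha)t})$ is integrable, so $|x_i(t)|\lesssim e^{-\Lambda_i(t)}$.

For $S\subseteq\{1,\dots,d\}$ and an integer $k\ge1$, let $U$ be the compact set where $\norm{\vx}\le k$, $|x_i|\ge1/k$ for $i\in S$, and the columns of $\mJ(\vx)$ indexed by $S$ have $n$th singular value at least $1/k$. For some $S$ and $k$, our solution satisfies, for all $t\ge k$ and all $i$,
\[
\vx_t\in U,\qquad \norm{\vm_t}+f(\vx_t)\le ke^{-\alpha t},\qquad \norm{\vv_t}\le kte^{-\gamma t},\qquad |x_i(t)|\le ke^{-\Lambda_i(t)} .
\]
Let $\Omega$ be the set of initial states, outside the null set of Lemma~\ref{lem:volume}, whose solutions satisfy these bounds. There are countably many pairs $(S,k)$, so it suffices to show that $\Omega$ is null.

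Change variables to the state at time $t$ and integrate out $\vm$ and $\vv$. By~\eqref{eq:jac},
\[
\operatorname{vol}(\Omega)\lesssim e^{d(\alpha+\gamma)t}\cdot e^{-d\alpha t}\cdot t^de^{-d\gamma t}
\int_{U\cap\{f\le ke^{-\alpha t}\}}\prod_{i=1}^d\min\Big(\frac{k}{|x_i|},e^{\lam t}\Big)\,\dd\vx .
\]
The factors with $i\in S$ are bounded. For fixed values of the other coordinates, the slice of the domain has volume $O(e^{-n\alpha t/2})$. This follows, uniformly over slices, from the implicit function theorem and a finite cover of $U$. Each remaining factor integrates to $O(t)$. Therefore $\operatorname{vol}(\Omega)\lesssim t^{2d}e^{-n\alpha t/2}\to0$.
\end{proof}

\subsection{Generic models}

\begin{proof}[Proof of Theorem~\ref{thm:pareto}(c)]
Let $\mJ$ now denote the Jacobian of $F(\vx)+\mA\vx$. For nonempty $S$ and $Z\subseteq S$, define on $\R^S\times(\R^n\setminus\{\0\})$ the map
\[
\Psi(\vx,\vrho):=\big(F(\vx)+\mA\vx-\vy,\ [\mJ(\vx)^\top\vrho]_Z\big).
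\]
Its derivative in the parameters $(\mA,\vy)$ is onto. Indeed, the columns of $\mA$ control the second component because $\vrho\ne\0$, and $\vy$ then controls the first. By the parametric transversality theorem, for almost every $(\mA,\vy)$, zero is a regular value of all these maps. We may also assume $\vy\ne F(\0)$. Taking $Z=\emptyset$ shows that every interpolator is regular.

Let $\vx^\star$ be Pareto-stationary, with support $S$ and multiplier $\vrho$. Let $Z$ be the set of $i\in S$ with $[\mJ(\vx^\star)^\top\vrho]_i=0$. Since $\Psi$ is a submersion at $(\vx^\star,\vrho)$, it is open there. Hence there are pairs $(\vx',\vrho')$ arbitrarily nearby such that $\vx'$ is an interpolator with support $S$ and $\vnu:=\mJ(\vx')^\top\vrho'$ satisfies $\nu_ix_i'>0$ on $Z$. On $S\setminus Z$ the same holds by continuity.

Near $\vx'$ the Jacobian has rank $n$, so all nearby points $\vz\in\bbM$ are interpolators. Taylor expansion gives $\inprod{\vnu}{\vx'-\vz}=O(\norm{\vx'-\vz}^2)$ for them, and~\eqref{eq:strict} implies $\vx'\in\bbP$. The last assertion of (c) follows from Theorem~\ref{thm:length} and part (b).
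\end{proof}

\subsection{Counterexamples}

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
(a) Here $\bbM=\{a=0\}$ and $\bbP=\{(0,0)\}$. The derivative $\partial_wf=a^2\sigma\sigma'$ is nonnegative, and positive when $a\ne0$. Under GD, $\dot a$ is a bounded multiple of $a$, so $a$ never vanishes. With momentum, $m_w$ integrates a nonnegative function that is initially positive. In all cases $m_w>0$ for $t>0$. While $w<0$ its mask is therefore off and $w$ decreases, so $w_t\le w_0$ forever.

(b) Here $\bbM=\{r=0\}$, because $\partial_bf=r$. At a point of $\bbM$ with $w<0$, we can move $w$ toward zero and scale $a$ down to keep $a\sigma(w)$ fixed. Thus $\bbP\subseteq\{w\ge0\}$.

On the orthant $O=\{b>0,\ a<0,\ w<0\}$ we have $\vg\vx=r\cdot(b,\ a\sigma(w),\ aw\sigma'(w))$, and the last vector has signs $(+,-,+)$. Near a fixed point of $O\cap\bbM$, it follows that $\norm{(\vg\vx)^+}_1\ge c|r|$ for some $c>0$. By~\eqref{eq:gd}, $|r|$ decreases at rate at least $c\lam$ there while it is positive. Speeds are bounded, so every solution starting close enough reaches $O\cap\bbM$ at a finite time $\tau$.

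After $\tau$ the loss stays zero and $\dot\vx=-\lam\vs\vx$, so the solution remains in $O$ at all finite times. The masks of $b$ and $w$ agree throughout $O$. Their selectors are therefore equal, and $w_t/b_t$ is constant. Since $b_t=y-a_t\sigma(w_t)\ge y$, we get $\dist(\vx_t,\bbP)\ge|w_t|\ge y|w_\tau|/b_\tau>0$.
\end{proof}

\section{Pruning in Wide Networks}\label{app:prune}

Let $\ball:=\{\vx\mid\norm{\vx-\vx_0}\le N^{1/4}\}$. ``With high probability'' means with probability tending to one as $N\to\infty$. The first lemma shows that near the initialization, the decay term reduces the residual at a rate of order $\lam N$.

\begin{lemma}\label{lem:fit}
There are $c,C>0$ such that with high probability, $\norm{\vx_0}_\infty\le\log N$, $\norm{\vr(\vx_0)}\le\log N$, and for all $\vx\in\ball$ and unit vectors $\vrho\in\R^n$,
\[
\norm{\vx}\le CN,\qquad c\le\norm{\mJ(\vx)^\top\vrho}\le C,\qquad \norm{(\vx\odot\mJ(\vx)^\top\vrho)^+}_1\ge cN .
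\]
\end{lemma}

\begin{proof}
\emph{Upper bounds.} Standard Gaussian estimates give, with high probability, $\norm{\vx_0}_\infty\le\log N$, $\norm{\vx_0}\lesssim N$, and operator norms at most $3\sqrt N$ for $\va$ and every $\mW^\ell$. On $\ball$ these operator norms are at most $4\sqrt N$. By induction over the layers, on $\ball$ the vectors $\vxi_k^\ell$ and $\vh_k^\ell$ have norm $O(\sqrt N)$ and lie within $O(N^{1/4})$ of their initial values. Backpropagation gives $\norm{\partial F_k/\partial\vxi^\ell_k}\lesssim1$, and hence $\norm{\nabla F_k}\lesssim1$. Given the matrices $\mW^\ell$, the output $F_k(\vx_0)$ is a centered Gaussian of bounded variance, which gives the bound on $\vr(\vx_0)$.

\emph{Lower bounds at initialization.} We use only the block $\mW:=\mW^L$. Put
\[
\mG_k:=\nabla_{\mW}F_k=\frac1N\big(\va\odot\sigma'(\vxi^L_k)\big)(\vh^{L-1}_k)^\top,\qquad \mG:=\sum_k\rho_k\mG_k .
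\]
Given the earlier layers, the preactivations of the $N$ neurons of layer $\ell$ are independent centered Gaussian vectors in $\R^n$. Their covariance is the normalized Gram matrix of the previous layer. By Chebyshev's inequality and induction, the average over neurons of any fixed continuous function of polynomial growth converges in probability to its mean under $\mathcal N(\0,\mK_{\ell-1})$. In layer $L$ the function may also depend on the independent Gaussian $a_j$. Consequently,
\[
\inprod{\mG_k}{\mG_{k'}}\to[\mK'\odot\mK_{L-1}]_{kk'},\qquad \mK':=\E_{\vxi\sim\mathcal N(\0,\mK_{L-1})}[\sigma'(\vxi)\sigma'(\vxi)^\top],
\]
and $N^2\sum_{j,l}[\mG_k]_{jl}^4$, a product of two such averages, has a finite limit. The matrix $\mK'$ is positive semidefinite with positive diagonal. By the Schur product theorem, $\mK'\odot\mK_{L-1}\succeq\lam_{\min}(\mK_{L-1})\,(\mK'\odot\mathbf I)\succ0$. So there are $c_1,C_1>0$ such that with high probability, for all unit $\vrho$,
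\[
\frac1{N^2}\sum_{j,l}(NG_{jl})^2\ge c_1,\qquad \frac1{N^2}\sum_{j,l}(NG_{jl})^4\le C_1 .
\]
By the Paley--Zygmund inequality, a fraction at least $c_2:=c_1^2/(4C_1)$ of the entries have $|G_{jl}|\ge\sqrt{c_1/2}/N$. For a small constant $c_3>0$, with high probability a fraction at most $c_2/2$ of the entries have $|W_{jl}|\le c_3$. Hence $\norm{\mG\odot\mW}_1\gtrsim N$. Each $\mG_k$ has rank at most one, so $|\inprod{\mG}{\mW}|\lesssim\norm{\mW}_{\mathrm{op}}\lesssim\sqrt N$. Therefore
\[
\norm{(\mG\odot\mW)^+}_1=\tfrac12\norm{\mG\odot\mW}_1+\tfrac12\inprod{\mG}{\mW}\gtrsim N .
\]

\emph{Extension to $\ball$.} Mark values at a point of $\ball$ with a tilde. The bounds in the first step show that $\va\odot\sigma'(\vxi_k^L)$ changes by $O(N^{1/4}\log N)$, so $\norm{\widetilde\mG-\mG}\lesssim N^{-1/4}\log N$. By Cauchy--Schwarz,
\[
\norm{\widetilde\mG\odot\widetilde\mW-\mG\odot\mW}_1\le\norm{\widetilde\mG-\mG}\,\norm{\widetilde\mW}+\norm{\mG}\,\norm{\widetilde\mW-\mW}=o(N).
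\]
Both lower bounds thus persist on $\ball$.
\end{proof}

The second lemma is uniform over low-rank matrices, so it applies to gradients that depend on the initialization in any way.

\begin{lemma}\label{lem:count}
Let $k=k(N)$ be an integer in $[1,N/2]$. With high probability, for every $\vx\in\ball$, every hidden matrix $\mW$ of $\vx$, and every $N\times N$ matrix $\mG$ of rank at most $k$,
\[
\frac{\#\{(j,l)\mid G_{jl}W_{jl}>0\}}{N^2}\le\frac12+\sqrt{\frac{2k\log(4eN/k)}{N}}+\frac2{\sqrt N}.
\]
\end{lemma}

\begin{proof}
Write $\mG=\mathbf U\mathbf V^\top$ with $N\times k$ factors. A small generic perturbation of the factors removes all zero entries and preserves the strict inequalities, so we may assume that $\mG$ has no zero entry. Its entries are $N^2$ quadratic polynomials in $2kN$ variables. By Fact~\ref{fact:warren}, there are at most $(4eN/k)^{2kN}$ possible sign patterns.

Let $\mW_0$ be the initial value of $\mW$, and let $\delta^2=2k\log(4eN/k)/N$. By Hoeffding's inequality, a fixed pattern agrees with $\mW_0$ on more than $(\frac12+\delta)N^2$ entries with probability at most $e^{-2\delta^2N^2}=(4eN/k)^{-4kN}$. Take a union bound over patterns and layers.

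Finally, $W_{jl}$ can differ in sign from $[\mW_0]_{jl}$ only if $|[\mW_0]_{jl}|\le N^{-1/2}$ or the entry has moved by more than $N^{-1/2}$. With high probability there are at most $N^{3/2}$ entries of the first kind, since their number is binomial with mean at most $0.8N^{3/2}$. There are at most $N^{3/2}$ of the second kind, since $\norm{\vx-\vx_0}^2\le N^{1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prune}]
Work on the events of Lemma~\ref{lem:fit} and of Lemma~\ref{lem:count} with $k=n$. Write the flow as $\dot\vx=-\chi\vg-\lam\vs\vx$, where $\chi\in\{0,1\}$ records whether the gradient term is present. Then
\[
\frac{\dd}{\dd t}f=-\chi\norm{\vg}^2-\lam\norm{(\vg\vx)^+}_1\le0 .
\]

(a) While $\vx\in\ball$ and $\vr\ne\0$, Lemma~\ref{lem:fit} and $\vg=\mJ^\top\vr$ give
\[
-\frac{\dd}{\dd t}\norm{\vr}\gtrsim\chi\norm{\vr}+\lam N\gtrsim\norm{\dot\vx}.
\]
The distance traveled is thus $O(\norm{\vr(\vx_0)})=O(\log N)$. The solution cannot leave $\ball$ before $\vr$ vanishes, which happens at a time $\tau\lesssim\log N/(\lam N)$.

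(b) The loss is nonincreasing, so $\vr=\0$ and $\vg=\0$ from time $\tau$ on. Therefore
\begin{equation}\label{eq:slide}
\vx_t=\vx_\tau\odot\exp\Big(-\lam\int_\tau^t\vs\Big),\qquad t\ge\tau .
\end{equation}
This path has finite length, and its limit $\vx^\star$ is an interpolator by continuity.

(c) The proof of Lemma~\ref{lem:cert} applies for both values of $\chi$. It gives a point $\vx'$ with $-\partial_if(\vx')\,x^\star_i>0$ on the support of $\vx^\star$. For a hidden matrix $\mW$, the block $\mG:=-\nabla_{\mW}f(\vx')$ is a sum of $n$ outer products, one for each sample. By~\eqref{eq:slide}, every nonzero entry of $\vx^\star$ has the sign it had at $\vx_\tau\in\ball$. Each surviving entry of $\mW$ is therefore counted in Lemma~\ref{lem:count}, applied to $\vx_\tau$ and $\mG$.

\emph{Sharpness.} In the stated example, $F=\va^\top\mW\vw/N$ with $\vw=\mW^1\in\R^N$ and $\mW=\mW^2$, and $\mK_1=1$. Let $Q$ be the set of $(j,l)$ with $a_jW_{jl}w_l>0$ at time $\tau$. Initially, a fraction $\frac12+o(1)$ of these products are positive. On $\ball$, at most $2N^{3/2}$ entries of $\mW$ have changed sign. The same argument with threshold $N^{-1/8}$ shows that $o(N)$ entries of $\va$ and $\vw$ have done so. Thus $|Q|=(\frac12+o(1))N^2$ with high probability.

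By~\eqref{eq:slide}, the products indexed by $Q$ are positive in a neighborhood of $\vx_t$ for each finite $t\ge\tau$. In that neighborhood, the mask of every $W_{jl}$ with $(j,l)\in Q$ equals $\ind(r\ge0)$. These entries thus share one selector, and they survive or vanish together. Since $F(\vx^\star)=1$, some product is positive in the limit, and its index lies in $Q$. Hence all of $Q$ survives.
\end{proof}

\section{Discrete-Time Analysis}\label{app:discrete}

\begin{proof}[Proof of Theorem~\ref{thm:discrete}]
Put $\kappa:=\lceil N^{2/3}\rceil$, and work on the events of Lemma~\ref{lem:fit} and of Lemma~\ref{lem:count} with $k=n\kappa$. Constants may now also depend on $\lam,\beta_1,\beta_2,\delta,q$. We write $\poly$ for a power of $N$ whose exponent does not depend on $B$. We choose $B$ large and then take $N$ large. Note that $\eta T=O(\log N)$.

\emph{Step 1: descent.} On $\{\norm{\vx}_\infty\le2N\}$, the model $F$ and its first two derivatives are bounded by $\poly$. Consider the steps before the iterates first leave the cube $\{\norm{\vx}_\infty\le N\}$. For both optimizers, $\vu_t=\mD_t\hvm_t$ for a diagonal matrix $\mD_t$ with entries in $[0,N^q]$. Each step therefore has length at most $\eta\,\poly$. The vector $\hvm_t$ is a convex combination of the gradients $\vg_{t-j}$ with weights at most $\beta_1^j$, so $\norm{\hvm_t-\vg_t}\le\eta\,\poly$. Moreover,
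\[
\inprod{\hvm_t}{\vu_t}\ge0,\qquad \inprod{\hvm_t}{\vs_t\vx_t}\ge\norm{(\hvm_t\vx_t)^+}_1-\omega\,\poly .
\]
Replace $\hvm_t$ by $\vg_t$ in these bounds and apply Taylor's theorem. Since $\eta,\omega\le N^{-B}$,
\begin{equation}\label{eq:descent}
f(\vx_{t+1})\le f(\vx_t)-\eta\lam\norm{(\vg_t\vx_t)^+}_1+\eta\zeta,\qquad \zeta:=N^{-B}\,\poly<1 .
\end{equation}

\emph{Step 2: fitting.} Let $t_1$ be the first step with $f(\vx_{t_1})\le\zeta$, and write $\vr_t=\vr(\vx_t)$. Suppose $t<t_1$ and $\vx_0,\dots,\vx_t\in\ball$. Then $\norm{\vr_t}\ge\zeta$, so~\eqref{eq:descent} and Lemma~\ref{lem:fit} give $\norm{\vr_{t+1}}^2\le\norm{\vr_t}^2-2\eta(c\lam N-1)\norm{\vr_t}$. By concavity of the square root,
\[
\norm{\vr_t}-\norm{\vr_{t+1}}\ge\eta(c\lam N-1).
\]
For GDM, $\norm{\vu_t}\le\max_{j\le t}\norm{\vg_j}\lesssim\log N$. For \adam{}, the condition $\beta_1\le\beta_2$ implies $\norm{\vu_t}_\infty\le\sqrt{(1-\beta_1)/(1-\beta_2)}$ by~\cite[Lemma~1]{CLL25}, so $\norm{\vu_t}\lesssim N$. In both cases
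\[
\norm{\vx_{t+1}-\vx_t}\lesssim\eta N\lesssim\norm{\vr_t}-\norm{\vr_{t+1}} .
\]
By induction, the iterates stay within $O(\log N)$ of $\vx_0$ through step $t_1$. Thus $\vx_{t_1}\in\ball$, $\norm{\vx_{t_1}}_\infty\lesssim\log N$, and $\eta t_1\lesssim(\log N)/N$. In particular, $t_1<T$.

\emph{Step 3: sliding.} For $t_1\le t\le T$, up to the first exit from the cube, \eqref{eq:descent} gives $f(\vx_t)\le\zeta(1+\eta T)$. Hence $\norm{\vg_t}\le\sqrt\zeta\,\poly$ and $\norm{\vu_t}\le(\sqrt\zeta+\eta)\,\poly$. Choose $B$ so large that $f(\vx_t)\le N^{-q}$ and $\eta T\norm{\vu_t}_\infty\le N^{-q}/4$ at these steps. Unrolling~\eqref{eq:disc} gives
\begin{equation}\label{eq:unroll}
\norm{\vx_t-\boldsymbol\pi_t\vx_{t_1}}_\infty\le\tfrac14N^{-q},\qquad \boldsymbol\pi_t:=\prod_{j=t_1}^{t-1}(\mathbf 1-\eta\lam\vs_j)\in[0,1]^d .
\end{equation}
So the iterates do not leave the cube by step $T$, and $f(\vx_T)\le N^{-q}$.

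\emph{Step 4: counting survivors.} Fix a hidden matrix $\mW$, and let $Q$ be the set of its entries $i$ with $|x_{T,i}|>N^{-q}$. Since $\boldsymbol\pi_t$ is nonincreasing, \eqref{eq:unroll} gives $\pi_{t,i}|x_{t_1,i}|\ge\frac34N^{-q}$ for all $i\in Q$ and $t_1\le t\le T$. Two things follow. First, $x_{t,i}$ has the sign of $x_{t_1,i}$ at all these steps. Second,
\[
\eta\lam\sum_{t=t_1}^{T-1}s_{t,i}\le-\log\pi_{T,i}\le(q+1)\log N\le\delta\eta\lam(T-t_1).
\]
Averaging over time, we find a step $t\in[t_1,T)$ at which at least $(1-\delta)|Q|$ entries of $Q$ have $s_{t,i}=0$. For these entries, $m_{t,i}x_{t_1,i}<0$ and $|m_{t,i}|>\omega$.

Now truncate the momentum at that step:
\[
\mG:=-(1-\beta_1)\sum_{j=0}^{\min(\kappa-1,\,t)}\beta_1^j\,\nabla_{\mW}f(\vx_{t-j}).
\]
This matrix has rank at most $n\kappa$. It differs entrywise from the corresponding block of $-\vm_t$ by at most $\beta_1^\kappa\,\poly\le\omega$, and the difference is zero when $\beta_1=0$. So $\mG$ agrees strictly in sign with $\vx_{t_1}\in\ball$ on at least $(1-\delta)|Q|$ entries. Lemma~\ref{lem:count} gives
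\[
|Q|\le\frac{\frac12+o(1)}{1-\delta}\,N^2\le\Big(\frac12+\delta\Big)N^2
\]
for large $N$, because $(1+2\delta)(1-\delta)>1$ when $0<\delta<\frac12$.
\end{proof}

\end{document}
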